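# Joint-Diagonalization and the Local Minima of Infomax ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infomax, or maximum-likelihood independent component analysis (ICA), minimizes a nonconvex function over invertible matrices. The local stability of its separating solutions has been understood since the 1990s. Whether it has other local minimizers has, to our knowledge, remained open, even for Laplace or logistic sources and an exact model. We show that it has none, in every dimension, when the sources are Gaussian with independent log-concave random variances. This class contains the Laplace, logistic and hyperbolic secant laws. The proof rewrites Infomax as a joint-diagonalization criterion. It also covers orthogonal ICA and, for identically distributed or Gamma variances, the Pham–Cardoso criterion. For the log cosh contrast, polynomially many samples make the empirical local minimizer unique up to order and signs. Without log-concavity, spurious minimizers exist for seven or more sources.

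**Index Terms.** Independent component analysis, Infomax, joint-diagonalization, nonconvex optimization, strict saddles, log-concavity.

## I. Introduction

Let $\mathbf y\in\mathbb R^M$ be a random vector such that, for some invertible matrix $\bar{\boldsymbol\Phi}$,

$$[\bar{\boldsymbol\Phi}\mathbf y]_j=z_j=\sqrt{v_j}\,g_j,\qquad j=1,\dots,M. \tag{1}$$

Here the $g_j$ are standard Gaussian, the variances $v_j$ are positive, and all $2M$ variables are independent. This is a standard model for super-Gaussian sources. Infomax [1] estimates $\bar{\boldsymbol\Phi}$ by minimizing a sample version of

$$L(\boldsymbol\Phi)=\sum_{i=1}^M\mathbb E\,\rho_i([\boldsymbol\Phi\mathbf y]_i)-\log|\det\boldsymbol\Phi| \tag{2}$$

over the group $\mathrm{GL}(M)$ of invertible matrices. Up to a constant, (2) is the negative log-likelihood for source densities proportional to $e^{-\rho_i}$ [2]. The usual choices are $\rho(x)=\log\cosh x$, possibly rescaled, and $\rho(x)=|x|$. The restriction of (2) to the orthogonal group $\mathcal O(M)$ is the criterion behind symmetric FastICA for super-Gaussian sources [3].

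We call $\boldsymbol\Phi$ *separating* if $\boldsymbol\Phi\bar{\boldsymbol\Phi}^{-1}$ has exactly one nonzero entry in each row and column. A local minimizer that is not separating is *spurious*. Since (2) is minimized in practice by local search [1], [4], two questions arise.

- Can $L$ have spurious local minimizers for the sources it was designed for?
- If not, how many samples are enough for the empirical criterion to inherit this property?

The classical analysis gives conditions under which separating matrices are local minimizers [5]. Results that exclude other minimizers are of two kinds. The first concerns the extraction of a single row on the sphere [6]–[9]. The second concerns quartic criteria, which decompose as sums over the sources [10], [11]. Notably, the entrywise $\ell_4$ norm was recently shown to have no spurious local maximizer on $\mathcal O(M)$ [12], [13]. For an $\ell_1$ criterion with a determinant term, the global minimizers are identified in [14]. In the other direction, entropy contrasts can have spurious minimizers for multimodal sources [15]. We know of no result that answers the first question in general dimension, for either usual contrast and any of the Laplace, logistic or hyperbolic secant laws.

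Our starting point is the analysis of transform-learning NMF by Zhang, Soubies and Févotte [16]. They use the fact that a wrong transform mixes the true variances linearly, through the squared entries of $\boldsymbol\Phi\bar{\boldsymbol\Phi}^{-1}$, which form a doubly stochastic matrix in their orthogonal setting. This lets them reduce their likelihood to the joint-diagonalization (JD) criterion of Pham and Cardoso [17]. Conditionally on the variances, the same mixing identity turns (2) into a JD criterion. Moreover, a doubly stochastic matrix reappears at every critical point, even without orthogonality.

*Contributions and Outline.* Section II gives the JD form of (2) and states our assumptions. In Section III, Theorem 1 shows that every non-separating critical point has a direction of negative curvature, both on $\mathrm{GL}(M)$ and on $\mathcal O(M)$. Theorem 2 shows that this fails for some identically distributed, bounded variances. Section IV answers the second question (Theorem 3). The longer proofs are in the appendices.

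Two other ideas are borrowed. Testing a rank-two direction attached to an extremal entry is the device used for the $\ell_4$ norm in [12]. Concavity in the squared coefficients of Gaussian mixtures is exploited in [18]. The new steps are a version of the rank-two test on $\mathrm{GL}(M)$ for criteria that do not decompose over sources (Proposition 1), and an inequality for log-concave variables that determines its sign (Proposition 2).

*Notations.* The entries of a matrix $\mathbf D$ are $d_{ab}$ and its rows are $\mathbf d_a$. The vectors $\mathbf e_i$ form the standard basis, and $\circ$ is the entrywise product. Unmarked norms are Euclidean or Frobenius. Throughout, $M\ge2$. A random variable is *log-concave* if it is constant or has a log-concave density. This property is preserved by independent sums and by exponential tilting.

## II. Preliminaries

### A. From Infomax to Joint-Diagonalization

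Put $\mathbf D=\boldsymbol\Phi\bar{\boldsymbol\Phi}^{-1}$. Given $\mathbf v$, the vector $\mathbf y$ is Gaussian with covariance $\boldsymbol\Sigma_{\mathbf v}=\bar{\boldsymbol\Phi}^{-1}\operatorname{Diag}(\mathbf v)\bar{\boldsymbol\Phi}^{-\top}$. The $i$-th output therefore has conditional variance

$$S_i=[\boldsymbol\Phi\boldsymbol\Sigma_{\mathbf v}\boldsymbol\Phi^\top]_{ii}=\sum_b d_{ib}^2v_b .$$

Set $\phi_i(s)=\mathbb E\rho_i(\sqrt s\,g)$ with $g$ standard Gaussian. Up to a constant, (2) equals

$$L(\mathbf D)=\sum_{i=1}^M\mathbb E\,\phi_i(S_i)-\log|\det\mathbf D|. \tag{3}$$

For $\phi_i=\frac12\log$, this is the Pham–Cardoso criterion for the family $\{\boldsymbol\Sigma_{\mathbf v}\}$. We work with (3) from now on.

### B. Assumptions and Useful Results

We say that $\phi:(0,\infty)\to\mathbb R$ is a *contrast of order* $\beta\in\{\frac12,1\}$ if

$$w(s):=2\phi'(s)=\int_0^\infty e^{-ts}\nu(t)\,dt\in(0,\infty)\qquad\text{for all }s>0, \tag{4}$$

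where $t^{1-\beta}\nu(t)$ is nonnegative and nonincreasing. Order $\frac12$ implies order $1$. The substitution $t\mapsto t/s$ shows that $s^\beta w(s)$ is nondecreasing.

The function $\rho(x)=|x|$ gives $\nu(t)\propto t^{-1/2}$, of order $\frac12$. The contrast $\frac12\log$ gives $\nu=1$, of order $1$. If $\rho''(x)=\int_0^\infty\cos(\omega x)k(\omega)\,d\omega$, then $w(s)=\mathbb E\rho''(\sqrt s\,g)$ and so $\nu(t)=k(\sqrt{2t})/\sqrt{2t}$. This yields two more examples:

- $\rho(x)=\log\cosh x$ has $k(\omega)=\omega/\sinh(\pi\omega/2)$, and order $\frac12$;
- $\rho(x)=\log(1+x^2)$ has $k(\omega)=2\omega e^{-\omega}$, and order $1$.

Rescaling $\rho$ or its argument by a positive constant preserves the order.

We normalize $\mathbb Ev_j=1$. On $\mathrm{GL}(M)$ this only rescales the rows of $\bar{\boldsymbol\Phi}$. On $\mathcal O(M)$ we also assume that $\bar{\boldsymbol\Phi}$ is orthogonal, as is the case after whitening. We consider two settings.

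- **(A)** The contrasts have order $\frac12$. The $v_j$ are log-concave, and at most one of them is constant.
- **(B)** The contrasts have order $1$. The $v_j$ either share one nonconstant log-concave law, or are Gamma variables with arbitrary shapes at least $1$.

The contrasts may differ between rows and need not match the source densities.

**Remark 1.** A Laplace source has an exponential variance. Up to scale, the logistic and hyperbolic secant laws have characteristic functions

$$\prod_{k\ge1}\Big(1+\frac{\omega^2}{k^2}\Big)^{-1}\qquad\text{and}\qquad\prod_{k\ge1}\Big(1+\frac{\omega^2}{(2k-1)^2}\Big)^{-1}.$$

Their variances are thus sums of independent exponential variables, and are log-concave. Setting (A) allows any combination of these sources, with or without independent Gaussian noise added to each.

A row is *mixed* if it has at least two nonzero entries. For row $a$, write $w_a=2\phi_a'$ and define

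$$\gamma_{a0}=\mathbb E\,w_a(S_a),\qquad \gamma_{ab}=\mathbb E[v_b\,w_a(S_a)],\qquad \delta_{ab}=\gamma_{a0}-\gamma_{ab}.$$

**Lemma 1.** *Assume (A) or (B). The function $F_a(\mathbf d_a)=\mathbb E\phi_a(S_a)$ is $C^1$ away from the origin. Its partial derivatives are $\gamma_{ab}d_{ab}$, read as $0$ when $d_{ab}=0$. Near a mixed row it is $C^2$, the quantities above are finite, and*

$$\nabla^2F_a[\mathbf x,\mathbf x]=\sum_b\gamma_{ab}x_b^2-2\,\mathbb E\Big[|w_a'(S_a)|\Big(\sum_b d_{ab}x_bv_b\Big)^2\Big]. \tag{5}$$

*At a mixed row, $\delta_{ab}\ge0$, with equality exactly when $d_{ab}=0$ or $v_b$ is constant.*

*Proof.* See Appendix A. ∎

## III. Local Minimizers of the Population Criterion

### A. Absence of Spurious Minimizers

**Theorem 1.** *Assume (A) or (B), and consider $L$ on $\mathrm{GL}(M)$ or on $\mathcal O(M)$. Through every critical point that is not separating, there is a smooth curve along which $L$ has strictly negative second derivative at that point. In particular, every local minimizer is separating.*

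The proof is in Section III-B.

**Corollary 1.** *Assume (A), with the same contrast in every row. On either group, $L$ has exactly $2^MM!$ local minimizers. They are global, and differ by the order and signs of their rows. Under (B), every local minimizer of the Pham–Cardoso criterion is also global.*

*Proof.* Under (A), monotonicity of $\sqrt s\,w(s)$ gives $\phi(s)\ge c\sqrt s-C$ for some $c,C>0$. By Hadamard's inequality, the sublevel sets of $L$ in $\mathrm{GL}(M)$ are then compact. Hence a global minimizer exists on either group.

At a separating critical point in $\mathrm{GL}(M)$, the nonzero entry $d$ of column $j$ solves $\mathbb E[d^2v_j\,w(d^2v_j)]=1$. This determines $|d|$, because $sw(s)$ is strictly increasing. On either group, the separating critical points thus form one orbit under signed row permutations, and $L$ is constant on this orbit. Theorem 1 gives the first claim.

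For $\phi=\frac12\log$, Hadamard's inequality applied to $\mathbf D\operatorname{Diag}(\mathbf v)\mathbf D^\top$ shows that every separating matrix is a global minimizer. ∎

### B. Reduction to a Single Row

Let row $i$ be mixed, and let $j$ maximize $\delta_{ij}$ within that row. By Lemma 1, $\delta_{ij}>0$ and $d_{ij}\ne0$. We merge the other sources of the row into one by setting

$$p=d_{ij}^2,\qquad q=\sum_{b\ne j}d_{ib}^2,\qquad \tilde v=\frac1q\sum_{b\ne j}d_{ib}^2v_b,\qquad \tilde\delta=\frac1q\sum_{b\ne j}d_{ib}^2\delta_{ib}.$$

Then $S_i=pv_j+q\tilde v$ and $\tilde\delta\le\delta_{ij}$. For $\lambda\in(0,1]$, let

$$\Delta_{ij}(\lambda)=2p\,\mathbb E\big[|w_i'(S_i)|\,(v_j-\lambda\tilde v)^2\big]-\lambda\tilde\delta . \tag{6}$$

This quantity depends on row $i$ only.

**Proposition 1.** *Assume (A) or (B). At every non-separating critical point, on either group, there are such a pair $(i,j)$, numbers $\pi\in(0,1)$ and $\lambda\in(0,1]$, and a smooth curve through the point along which*

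$$L''\le-(1-\pi)^2\,\Delta_{ij}(\lambda).$$

*Proof.* See Appendix B. ∎

**Proposition 2.** *Assume (A) or (B). For every such pair $(i,j)$ and every $\lambda\in(0,1]$, we have $\Delta_{ij}(\lambda)>0$. Under (A),*

$$\Delta_{ij}(\lambda)\ge\tfrac14\min(p/q,1)\,\delta_{ij}. \tag{7}$$

*Proof.* See Appendix C. ∎

Together, the two propositions prove Theorem 1.

### C. What Happens Without Log-Concavity?

**Theorem 2.** *Let $M\ge7$. In every row, use the contrast given by $\rho(x)=|x|$, by $\rho(x)=\log\cosh x$, or by $\phi=\frac12\log$. Then $L$ has a spurious local minimizer on $\mathrm{GL}(M)$ in each of the following cases:*

1. *the sources are i.i.d. symmetric $\alpha$-stable, with $\alpha<2$ close enough to $2$;*
2. *the variances are i.i.d., with a suitable bounded nonconstant law.*

*For $\phi=\frac12\log$, the same holds on $\mathcal O(M)$. In case 1, the mutual information of the outputs also has a spurious local minimizer.*

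*Proof.* See Appendix D. ∎

**Remark 2.** In case 1, the criterion for a single row is an increasing function of $\|\mathbf d\|_\alpha$. Its only local minimizers on the unit sphere are the vectors $\pm\mathbf e_j$. Thus the absence of spurious minimizers for one row, as studied in [6]–[9], does not imply their absence for the full matrix. The sources in this example are symmetric and unimodal, unlike the multimodal ones of [15].

## IV. Finite-Sample Analysis

Let $\mathbf y_1,\dots,\mathbf y_N$ be independent copies of $\mathbf y$, and consider

$$L_N(\boldsymbol\Phi)=\frac1N\sum_{n=1}^N\sum_{i=1}^M\log\cosh([\boldsymbol\Phi\mathbf y_n]_i)-\log|\det\boldsymbol\Phi|.$$

Put $\kappa=\min_j\operatorname{Var}(v_j)$, which is one third of the smallest excess kurtosis of the sources. Let $\mathbf D^*$ be the positive diagonal minimizer of (3) given by Corollary 1. A *second-order critical point* is a critical point whose Hessian is positive semidefinite.

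**Theorem 3.** *Assume that the $v_j$ are log-concave and that $\kappa>0$. There is an absolute constant $C$ and an event $\mathcal E$ with*

$$\Pr(\mathcal E)\ge1-\frac{CM^8}{\kappa^6\sqrt N}$$

*on which $L_N$ has exactly $2^MM!$ second-order critical points in $\mathrm{GL}(M)$. They are global minimizers, and differ by the order and signs of their rows. One of them, $\hat{\boldsymbol\Phi}$, satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\hat{\boldsymbol\Phi}\bar{\boldsymbol\Phi}^{-1}-\mathbf D^*\|^2\big]\le\frac{CM^2}{\kappa^2N}.$$

*Proof.* See Appendix E. ∎

On $\mathcal E$, any algorithm that converges to a second-order critical point computes the global Infomax estimator, whatever its initialization. The bounds do not depend on the conditioning of $\bar{\boldsymbol\Phi}$.

## V. Discussion and Concluding Remarks

The JD form (3) splits the curvature of Infomax into two parts. One compares ways of assigning sources to outputs, and can stabilize a wrong solution. The other comes from the concavity of the contrast in the variance, and is never positive. For log-concave variances, the second part prevails at a well-chosen entry of every non-separating critical point. For stable variances, moving an entry away from zero has infinite curvature, and a rigid pattern of zeros can trap local search.

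Several questions remain. Log-concavity is sufficient, but we do not claim that it is necessary. Setting (B) does not cover arbitrary combinations of log-concave laws. The variances must be independent, so the low-rank profiles of [16] are not covered. Finally, the exponents in Theorem 3 are crude, and we have not determined the true sample threshold.

## Appendix A. Proof of Lemma 1

We drop the row index. Since $w$ decreases and $sw(s)$ is nondecreasing,

$$w(s)\le w(1)(1+1/s),\qquad s|w'(s)|\le w(s).$$

The first and second derivatives of $\phi(S)$ in $\mathbf d$ are

$$d_bv_bw(S)\qquad\text{and}\qquad \mathbf 1_{b=c}\,v_bw(S)+2d_bd_cv_bv_cw'(S).$$

As $|d_b|\sqrt{v_b}\le\sqrt S$, they are bounded in absolute value by $w(1)\sqrt{v_b}\,(S^{1/2}+S^{-1/2})$ and $3\sqrt{v_bv_c}\,w(S)$, respectively.

Near a row with $d_1\neq0$, the variable $S$ is at least a constant multiple of $v_1$. Near a row with $d_1d_2\ne0$, it is at least a constant multiple of $\sqrt{v_1v_2}$. Each $v_b$ has all positive moments. It is constant or has a bounded density, so $\mathbb Ev_b^{-1/2}<\infty$. Independence and dominated convergence now give the regularity claims and (5).

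Finally, $\delta_b=-\operatorname{Cov}(v_b,w(S))$. Given the other variances, $w(S)$ is strictly decreasing in $v_b$ if $d_b\ne0$, and constant otherwise. The last claim follows. ∎

## Appendix B. Proof of Proposition 1

Let $\boldsymbol\Gamma\circ\mathbf D$ denote the matrix with entries $\gamma_{ab}d_{ab}$.

### A. The General Linear Group

At a critical point, $\boldsymbol\Gamma\circ\mathbf D=\mathbf D^{-\top}$. The numbers

$$\pi_{ab}=\gamma_{ab}d_{ab}^2=d_{ab}[\mathbf D^{-1}]_{ba}$$

therefore form a doubly stochastic matrix with the same support as $\mathbf D$. Since $\mathbf D$ is not separating, some of them lie in $(0,1)$. Among these entries, choose $(i,j)$ to maximize $\delta_{ij}/\gamma_{i0}$.

Every nonzero entry of row $i$ or column $j$ is a candidate in this maximization. Hence $j$ maximizes $\delta_{ij}$ within row $i$, and every row $a$ with $d_{aj}\ne0$ is mixed. Write $\gamma=\gamma_{ij}$ and $\pi=\pi_{ij}$. Consider the line $\mathbf D+t\mathbf E$, where

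$$\mathbf E=\mathbf e_i\mathbf e_j^\top-\gamma\,(\mathbf D\mathbf e_j)(\mathbf e_i^\top\mathbf D). \tag{8}$$

Only mixed rows move, so $L$ is twice differentiable along this line near $t=0$. Sums over $a$ below range over the rows that move.

The determinant term contributes

$$\operatorname{tr}\big((\mathbf E\mathbf D^{-1})^2\big)=[\mathbf D^{-1}]_{ji}^2-2\gamma+\gamma^2d_{ij}^2=2\gamma(\pi-1).$$

The first term of (5), summed over the rows, is

$$\sum_{a,b}\gamma_{ab}E_{ab}^2=\gamma\Big(1-2\pi+\sum_{a,b}\pi_{aj}\pi_{ib}\chi_{ab}\Big),\qquad \chi_{ab}=\frac{\gamma_{ij}\gamma_{ab}}{\gamma_{aj}\gamma_{ib}}.$$

Note that $\chi_{ab}=1$ if $a=i$ or $b=j$. Since row $i$ and column $j$ of $(\pi_{ab})$ sum to one, the two contributions add up to

$$T=\gamma\sum_{a\ne i,\ b\ne j}\pi_{aj}\pi_{ib}(\chi_{ab}-1).$$

The choice of $(i,j)$ gives $\gamma_{ij}/\gamma_{i0}\le\gamma_{aj}/\gamma_{a0}$, and Lemma 1 gives $\gamma_{ab}\le\gamma_{a0}$. It follows that $\chi_{ab}\le\gamma_{i0}/\gamma_{ib}$.

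Put $\tilde\gamma=\gamma_{i0}-\tilde\delta$ and $\lambda=\gamma/\tilde\gamma\in(0,1]$. The sum of row $i$ gives $q\tilde\gamma=1-\pi$. Therefore

$$T\le\gamma(1-\pi)\sum_{b\ne j}d_{ib}^2\delta_{ib}=\gamma(1-\pi)q\tilde\delta=(1-\pi)^2\lambda\tilde\delta. \tag{9}$$

The second term of (5) is nonpositive in every row, and we keep it only in row $i$. There,

$$\sum_bd_{ib}E_{ib}v_b=d_{ij}(v_j-\gamma S_i)=d_{ij}(1-\pi)(v_j-\lambda\tilde v). \tag{10}$$

Combining (9) and (10) gives $L''\le-(1-\pi)^2\Delta_{ij}(\lambda)$.

### B. The Orthogonal Group

Now $\pi_{ab}=d_{ab}^2$ is doubly stochastic, and criticality means that $\mathbf G=(\boldsymbol\Gamma\circ\mathbf D)\mathbf D^\top$ is symmetric. Among entries with $\pi_{ab}\in(0,1)$, choose $(i,j)$ to maximize $\delta_{ij}$. Write $\pi=\pi_{ij}$, so that $q=1-\pi$.

Let $\mathbf c=\mathbf D\mathbf e_j$ and $\mathbf A=\mathbf e_i\mathbf c^\top-\mathbf c\mathbf e_i^\top$. The curve $e^{t\mathbf A}\mathbf D$ again moves only mixed rows. Its velocity is $\mathbf E=\mathbf e_i\mathbf e_j^\top-\mathbf c\mathbf e_i^\top\mathbf D$, and

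$$\sum_{a,b}\gamma_{ab}E_{ab}^2=\gamma_{ij}(1-2\pi)+\sum_{a,b}\pi_{aj}\pi_{ib}\gamma_{ab}.$$

Its acceleration is $\mathbf A^2\mathbf D$, where $\mathbf A^2=d_{ij}(\mathbf e_i\mathbf c^\top+\mathbf c\mathbf e_i^\top)-\mathbf e_i\mathbf e_i^\top-\mathbf c\mathbf c^\top$. Since $\mathbf G$ is symmetric and $\mathbf G\mathbf c=(\boldsymbol\Gamma\circ\mathbf D)\mathbf e_j$, the acceleration contributes

$$\operatorname{tr}(\mathbf G\mathbf A^2)=2\gamma_{ij}\pi-\sum_b\pi_{ib}\gamma_{ib}-\sum_a\pi_{aj}\gamma_{aj}.$$

The sum of the last two displays is

$$\sum_{a\ne i,\ b\ne j}\pi_{aj}\pi_{ib}\,(\delta_{aj}+\delta_{ib}-\delta_{ij}-\delta_{ab})\le(1-\pi)^2\tilde\delta,$$

because $\delta_{aj}\le\delta_{ij}$ and $\delta_{ab}\ge0$. In row $i$ we have $\sum_bd_{ib}E_{ib}v_b=d_{ij}(1-\pi)(v_j-\tilde v)$. The claim follows with $\lambda=1$. ∎

## Appendix C. Proof of Proposition 2

### A. Preliminaries

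We use two published facts about a real log-concave variable $X$.

- **(F1)** If $X\ge0$, then $\operatorname{Var}X\le(\mathbb EX)^2$ [19].
- **(F2)** $\mathbb E(X-\mathbb EX)^3\le2(\operatorname{Var}X)^{3/2}$ [20, Lemma 2].

**Lemma 2.** *Let $v>0$ be log-concave with mean one, and set $h(\tau)=1-\mathbb E[ve^{-\tau v}]/\mathbb E[e^{-\tau v}]$. For all $\tau\ge0$,*

$$\operatorname{Var}(v)\,\frac{\tau}{1+\tau}\le h(\tau)\le\frac{\tau}{1+\tau},\qquad \tau h'(\tau)\ge\frac{h(\tau)}{1+\tau}. \tag{11}$$

*Proof.* If $v$ is constant, then $h=0$. Otherwise, consider the law of $v$ tilted by $e^{-\tau v}$. It is log-concave, with mean $1-h$, variance $h'>0$ and third central moment $-h''$.

By (F1), the derivative of $1/(1-h)$ is at most $1$. Since $h(0)=0$, this gives the upper bound on $h$.

Put $\sigma=(h')^{-1/2}$. By (F1), $0\le h\le1-1/\sigma$, and by (F2), $\sigma'\le1$. The last inequality of (11) reads $h\sigma^2\le\tau(1+\tau)$. If $\sigma(\tau)\le1+\tau$, it follows from $h\sigma^2\le\sigma(\sigma-1)$. If $\sigma(\tau)>1+\tau$, use $\sigma(s)\ge\sigma(\tau)-\tau+s$ on $[0,\tau]$ to get

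$$h(\tau)=\int_0^\tau\frac{ds}{\sigma(s)^2}\le\frac{\tau}{\sigma(\tau)(\sigma(\tau)-\tau)}.$$

Then $h\sigma^2\le\tau\big(1+\tau/(\sigma-\tau)\big)\le\tau(1+\tau)$, as required.

The inequality just proved says that $h(\tau)(1+\tau)/\tau$ is nondecreasing. Its limit at $0$ is $\operatorname{Var}(v)$, which gives the lower bound on $h$. ∎

### B. Two Integral Inequalities

We drop the row index and write $\delta=\delta_{ij}$ and $r=p/q$. The variable $\tilde v$ is log-concave, has mean one and is independent of $v_j$. Let $h_b$ and $\tilde h$ be the functions of Lemma 2 for $v_b$ and $\tilde v$. Define

$$\Lambda(t)=\mathbb Ee^{-tS},\qquad d\mu=\Lambda(t)\nu(t)\,dt,\qquad u(t)=h_j(pt),\qquad\tilde u(t)=\tilde h(qt).$$

The measure $\mu$ has finite mass $\gamma_{i0}$. By (4) and independence,

$$\delta_{ib}=\int h_b(d_{ib}^2t)\,d\mu,\qquad \delta=\int u\,d\mu,\qquad\tilde\delta=\int\tilde u\,d\mu. \tag{12}$$

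Under the tilt $e^{-tS}$, the variables $v_j$ and $\tilde v$ remain independent. The second moment of $v_j-\lambda\tilde v$ is then at least its variance, which is $h_j'(pt)+\lambda^2\tilde h'(qt)$. Since $|w'(s)|=\int te^{-ts}\nu(t)\,dt$, we obtain

$$\Delta_{ij}(\lambda)\ge2J+2r\lambda^2\tilde J-\lambda\tilde\delta,\qquad J=\int tu'\,d\mu,\quad\tilde J=\int t\tilde u'\,d\mu. \tag{13}$$

Set $\xi=pt/(1+pt)$ and $\tilde\xi=qt/(1+qt)$. By Lemma 2,

$$m(t):=-\frac{t\Lambda'(t)}{\Lambda(t)}=pt(1-u)+qt(1-\tilde u)\ge\xi+\tilde\xi. \tag{14}$$

**Lemma 3.** *Let the contrast have order $\beta$, and let $\theta>0$. If $m\ge\theta\xi$ for all $t$, then $J\ge\frac{\theta-\beta}{\theta+1}\delta$. Likewise, if $m\ge\theta\tilde\xi$ for all $t$, then $\tilde J\ge\frac{\theta-\beta}{\theta+1}\tilde\delta$.*

*Proof.* For every $t_0>0$,

$$\int_0^{t_0}(tu'+\beta u-mu)\,t^{\beta-1}\Lambda\,dt=t_0^\beta\,u(t_0)\Lambda(t_0)\ge0 .$$

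The nonincreasing function $t^{1-\beta}\nu(t)$ is, almost everywhere, a positive mixture of indicators of intervals $(0,t_0)$ with $t_0\le\infty$. The functions $tu'$, $u$ and $mu$ are nonnegative. Monotone convergence and Tonelli's theorem therefore give

$$J+\beta\delta\ge\int mu\,d\mu\ge\theta\int\xi u\,d\mu.$$

On the other hand, (11) gives $tu'\ge(1-\xi)u$, so that $\int\xi u\,d\mu\ge\delta-J$. Combining the two proves the first claim. The second is symmetric. ∎

### C. Setting (A)

Here $\beta=\frac12$. Recall that $\tilde\delta\le\delta$.

If $r\le1$, then $\tilde\xi\ge\xi$, so (14) gives $m\ge2\xi$ and $m\ge\tilde\xi$. Lemma 3 yields $J\ge\delta/2$ and $\tilde J\ge\tilde\delta/4$. By (13),

$$\Delta_{ij}(\lambda)\ge\delta-\Big(\lambda-\frac{r\lambda^2}2\Big)\tilde\delta\ge\frac r2\,\delta .$$

If $r\ge1$, then symmetrically $J\ge\delta/4$ and $\tilde J\ge\tilde\delta/2$. Hence

$$\Delta_{ij}(\lambda)\ge\frac\delta2-(\lambda-\lambda^2)\tilde\delta\ge\frac\delta4 .$$

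This proves (7).

### D. Setting (B)

Here $\beta=1$ and $\tilde\delta>0$. In both cases of (B), we can write $h_b(\tau)=h(c_b\tau)$ with $c_b>0$ and one strictly increasing function $h$. For Gamma laws, $h(\tau)=\tau/(1+\tau)$ and $1/c_b$ is the shape.

By (12), the index $j$ maximizes $c_bd_{ib}^2$. Thus $h_b(d_{ib}^2t)\le u(t)$ for all $b$ and $t$, and

$$m=\sum_bd_{ib}^2t\big(1-h_b(d_{ib}^2t)\big)\ge(p+q)t(1-u)\ge(1+1/r)\,\xi .$$

With $\bar r=\min(r,1)$, (14) also gives $m\ge(1+\bar r)\tilde\xi$. Lemma 3 and (13) now yield

$$\Delta_{ij}(\lambda)\ge(P+Q\lambda^2-\lambda)\,\tilde\delta,\qquad P=\frac2{1+2r},\quad Q=\frac{2r\bar r}{2+\bar r}.$$

If $r\ge1$, then $4PQ\ge16/9>1$, so the quadratic in $\lambda$ is positive. If $r\le1$, then $P\ge\frac23\ge Q$, so $P/\lambda+Q\lambda\ge P+Q$ for $\lambda\in(0,1]$. The inequality $P+Q>1$ is equivalent to $4r^3-3r+2>0$. It holds because $4r^3-3r+1=(r+1)(2r-1)^2$. ∎

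## Appendix D. Proof of Theorem 2

### A. A Rigid Orthogonal Matrix

Let $\mathbf W$ be the $7\times7$ circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. Indices are taken modulo $7$. For $k\in\{1,2,4\}$, the supports of rows $a$ and $a+k$ meet exactly in columns $a+k$ and $a+2k$. The supports of these two columns meet exactly in those two rows. The corresponding submatrix is

$$\frac12\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

Every pair of rows arises in this way, so $\mathbf W$ is orthogonal.

**Lemma 4.** *If $\mathbf E$ is supported on the support of $\mathbf W$ and $\mathbf E\mathbf W^\top$ is antisymmetric, then $\mathbf E=\mathbf 0$.*

*Proof.* Write $E_{ab}=W_{ab}x_{ab}$ on the support. The matrix $\mathbf W^\top\mathbf E$ is also antisymmetric. On the submatrix above, the two antisymmetry conditions read

$$x_{a,a+k}+x_{a+k,a+k}=x_{a,a+2k}+x_{a+k,a+2k},$$

$$x_{a,a+k}+x_{a,a+2k}=x_{a+k,a+k}+x_{a+k,a+2k}.$$

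Their sum gives $x_{a,a+k}=x_{a+k,a+2k}$. Thus $x$ is constant on each of the cyclic diagonals $1$, $2$ and $4$. Their difference gives $x_{a+k,a+k}=x_{a,a+2k}$, so $x$ is constant on the whole support. The diagonal of $\mathbf E\mathbf W^\top$ vanishes, so this constant is zero. ∎

For $M>7$, replace $\mathbf W$ by $\mathbf W\oplus\mathbf I_{M-7}$, for which the lemma still holds. Every real square matrix satisfies $\operatorname{tr}(\mathbf X^2)=\frac12\|\mathbf X+\mathbf X^\top\|^2-\|\mathbf X\|^2$. By Lemma 4 and compactness, there is $c_0\in(0,1)$ such that

$$\operatorname{tr}\big((\mathbf E\mathbf W^\top)^2\big)\ge-(1-c_0)\|\mathbf E\|^2 \tag{15}$$

for every $\mathbf E$ supported on the support of $\mathbf W$.

### B. Stable Sources

Fix $\alpha\in(2-c_0,2)$. Let the $v_j$ have Laplace transform $\exp(-\tau^{\alpha/2})$, so that the sources are symmetric $\alpha$-stable. These variances have infinite mean, but $\mathbb E\sqrt{v_j}$ and $\mathbb E|\log v_j|$ are finite. The variable $S_i$ has the law of $\|\mathbf d_i\|_\alpha^2v_1$. Hence

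$$L(\mathbf D)=\sum_i\Psi(\|\mathbf d_i\|_\alpha)+R(\mathbf D),$$

where

$$\Psi(s)=\mathbb E\phi(s^2v_1)-\log s,\qquad R(\mathbf D)=\sum_i\log\|\mathbf d_i\|_\alpha-\log|\det\mathbf D|.$$

The function $R$ is invariant under row scaling. Up to a constant, it is the mutual information of the outputs.

After row scaling, a matrix near $\mathbf W$ has the form $\mathbf W+\mathbf E$, where each row of $\mathbf E$ is orthogonal to the corresponding row of $\mathbf W$. On this slice, split $\mathbf E=\mathbf E_0+\mathbf E_1$ into its parts on and off the support of $\mathbf W$.

The nonzero entries in a row of $\mathbf W$ have equal modulus, so the terms linear in $\mathbf E_0$ vanish. As $\mathbf E\to\mathbf 0$, the first sum in $R$ therefore increases by at least

$$\Big(\frac{\alpha-1}2-o(1)\Big)\|\mathbf E_0\|^2+c\|\mathbf E_1\|^\alpha$$

for some $c>0$. Since $\operatorname{tr}(\mathbf E\mathbf W^\top)=0$, the determinant term changes by $\frac12\operatorname{tr}((\mathbf E\mathbf W^\top)^2)+O(\|\mathbf E\|^3)$. With (15),

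$$R(\mathbf W+\mathbf E)-R(\mathbf W)\ge\Big(\frac{\alpha-2+c_0}2-o(1)\Big)\|\mathbf E_0\|^2-\|\mathbf E_0\|\|\mathbf E_1\|-\|\mathbf E_1\|^2+c\|\mathbf E_1\|^\alpha .$$

Because $2-c_0<\alpha<2$, Young's inequality shows that this is positive for small $\mathbf E\ne\mathbf 0$. Thus $\mathbf W$ is a strict local minimizer of $R$ on the slice. It is also one on $\mathcal O(M)$, since no other positive row scaling of $\mathbf W$ is orthogonal.

For $\phi=\frac12\log$, the function $\Psi$ is constant, and case 1 follows. For the other two contrasts, $\Psi(s)=\mathbb E\rho(sz_1)-\log s$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. If $s_*$ is its minimizer, then $s_*\mathbf W$ is a strict local minimizer of $L$.

### C. Bounded Variances

Replace $v_j$ by $\min(v_j,K)$. As $K\to\infty$, the resulting continuous criteria increase to $L$. By Dini's theorem, the convergence is uniform on compact sets.

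Take a small closed ball around the strict minimizer found above, containing no separating matrix. For the logarithmic contrast, take it in the slice or in $\mathcal O(M)$. For large $K$, the truncated criterion is larger on the boundary of the ball than at its center, so it has a local minimizer inside. For the logarithmic contrast, scale invariance turns a local minimizer on the slice into one on $\mathrm{GL}(M)$. ∎

## Appendix E. Proof of Theorem 3

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. We use the variable $\mathbf D$. Write $F(\mathbf d)=\mathbb E\log\cosh\langle\mathbf d,\mathbf z\rangle$, and let $F_N$ be its empirical version. By (F1), $\kappa\le1$. Set

$$\eta=c_1\kappa^2/M,\qquad \varepsilon=c_2\,\eta^2\kappa^2/M^3,$$

where $c_1$ and then $c_2$ are chosen small enough.

### A. Uniform Approximation

Let $\mathcal E$ be the event that every first and second partial derivative of $F_N-F$ is at most $\varepsilon$ in absolute value on the ball $\|\mathbf d\|\le9$.

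Each such derivative is a centered empirical mean of $f(\langle\mathbf d,\mathbf z\rangle)\zeta$. Here $f$ is $\tanh$ or $\operatorname{sech}^2$, both bounded and $1$-Lipschitz, and $\zeta$ is $z_j$ or $z_jz_l$. By symmetrization and the contraction principle [21, Theorem 4.12], its expected supremum is at most

$$C\sqrt{\mathbb E[\zeta^2(1+\|\mathbf z\|^2)]/N}\le C\sqrt{M/N}.$$

We used that the third moment of a positive log-concave variable with mean one is bounded by an absolute constant. Markov's inequality and a union bound give $\Pr(\mathcal E^c)\le CM^{5/2}/(\varepsilon\sqrt N)$, which implies the stated probability. From now on we work on $\mathcal E$.

For $x=\langle\mathbf d,\mathbf z\rangle$, (F1) gives $\mathbb Ex^4\le6\|\mathbf d\|^4$. Hölder's inequality then gives $\mathbb E|x|\ge\|\mathbf d\|/\sqrt6$. At $\|\mathbf d\|=8$,

$$\langle\nabla F(\mathbf d),\mathbf d\rangle=\mathbb E[x\tanh x]\ge8/\sqrt6-1>2,$$

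and hence $\langle\nabla F_N(\mathbf d),\mathbf d\rangle>1$. This last quantity is nondecreasing along rays, and it equals $1$ at each row of a critical point of $L_N$. All such rows therefore have norm below $8$. The convex function $F_N$ also grows at least linearly, so $L_N$ has a global minimizer.

For rows of norm at most $8$, we have

$$c\le\gamma_{ab}\le\gamma_{a0}\le1,\qquad c\,\kappa\,d_{ab}^2\le\delta_{ab}\le C\,d_{ab}^2,\qquad |w'|\le C. \tag{16}$$

These bounds follow from (11) and (12), together with $e^{-64t}\le\Lambda(t)\le1$, $\int\nu\,dt=1$ and $\int t\nu\,dt<\infty$. For this contrast, (5) and (12) hold at every row, mixed or not.

### B. Second-Order Critical Points Are Nearly Separating

Let $\mathbf D$ be a second-order critical point of $L_N$. The entries of $\nabla L(\mathbf D)$ are at most $\varepsilon$ in absolute value, and $\nabla^2L(\mathbf D)\succeq-M\varepsilon\,\mathbf I$. The row and column sums of $\pi_{ab}=\gamma_{ab}d_{ab}^2$ are thus $1+O(M\varepsilon)$. In particular, $\|\mathbf d_a\|^2\ge\frac12$ for all $a$.

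Call row $a$ *spread* if $\|\mathbf d_a\|^2-\max_bd_{ab}^2\ge\eta$. Suppose that a spread row exists. Choose $(i,j)$ to maximize $\delta_{ij}/\gamma_{i0}$ over all entries of spread rows. By (16),

$$\delta_{ij},\ d_{ij}^2,\ \pi_{ij}\ \ge\ c\kappa/M .$$

A row $a$ that is not spread has an entry with $\pi_{ab}\ge1-\eta-O(M\varepsilon)$. The sum of column $j$ forces $b\ne j$. Therefore $d_{aj}^2<\eta$, and

$$\delta_{aj}/\gamma_{a0}\le C\eta\le\delta_{ij}/\gamma_{i0}.$$

So $(i,j)$ is extremal in its whole row and column, which is all that Appendix B-A requires of it.

That calculation uses criticality only through three identities: $[\mathbf D^{-1}]_{ji}=\gamma_{ij}d_{ij}$, and the unit sums of row $i$ and column $j$ of $(\pi_{ab})$. Each now holds up to $O(M\varepsilon)$, and the factors multiplying these errors are bounded by (16). The direction (8) satisfies $\|\mathbf E\|\le C$, again by (16) and the column sum. Using (7) and $\eta\le q\le64$, we get

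$$\nabla^2L[\mathbf E,\mathbf E]\le-(q\tilde\gamma)^2\Delta_{ij}(\lambda)+CM\varepsilon\le-c\,\eta^2\kappa^2/M^2+CM\varepsilon .$$

For small $c_2$, this contradicts $\nabla^2L\succeq-M\varepsilon\,\mathbf I$. Hence no row is spread.

By the column sums, the dominant entries of the rows lie in distinct columns. After a signed row permutation, they are positive and lie on the diagonal. Let $\psi_j(t)=\mathbb E[tz_j\tanh(tz_j)]$. The diagonal entries of $\mathbf D^*$ satisfy $\psi_j(d_j^*)=1$, which implies $1\le d_j^*\le8$.

Since $x\tanh x$ is Lipschitz, the sum of row $j$ gives $\psi_j(d_{jj})=1+O(\sqrt\eta)$. Since $\psi_j(t)/t$ is nondecreasing, $|t/d_j^*-1|\le|\psi_j(t)-1|$ for $t>0$. It follows that

$$\|\mathbf D-\mathbf D^*\|\le C\sqrt{M\eta}=C\sqrt{c_1}\,\kappa. \tag{17}$$

### C. Local Uniqueness

At $\mathbf D^*$, in the direction $\mathbf X\mathbf D^*$, convexity of $\log\cosh$ and independence show that the Hessian of $L$ is at least

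$$\sum_iX_{ii}^2+\sum_{i<j}\big(\gamma_{i0}d_j^{*2}X_{ij}^2+2X_{ij}X_{ji}+\gamma_{j0}d_i^{*2}X_{ji}^2\big).$$

We have $\gamma_{ii}d_i^{*2}=1$. By (16), each $2\times2$ block has trace at most $128$ and determinant

$$\frac{\gamma_{i0}\gamma_{j0}}{\gamma_{ii}\gamma_{jj}}-1\ge c\kappa .$$

Thus $\nabla^2L(\mathbf D^*)\succeq c\kappa\,\mathbf I$.

Within distance $\frac12$ of $\mathbf D^*$, the third derivative of $L$ is bounded by an absolute constant. Indeed, $\mathbb E|\langle\mathbf x,\mathbf z\rangle|^3\le C\|\mathbf x\|^3$, and the operator norm of $\mathbf D^{-1}$ is at most $2$. Consequently $L_N$ is $c\kappa$-strongly convex on a ball of radius $c\kappa$ around $\mathbf D^*$.

For small $c_1$, this ball contains every point satisfying (17), and it contains at most one critical point. The second-order critical points therefore form at most one orbit under signed row permutations. A global minimizer exists, so they form exactly its orbit, which has $2^MM!$ elements.

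Finally, strong convexity gives $\|\hat{\boldsymbol\Phi}\bar{\boldsymbol\Phi}^{-1}-\mathbf D^*\|\le C\|\nabla L_N(\mathbf D^*)\|/\kappa$ on $\mathcal E$. Each entry of $\nabla L_N(\mathbf D^*)$ has mean zero and variance at most $1/N$, which gives the error bound. ∎
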